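# Exact worst-case transmission rates for $\mathcal L_p$ stability of multi-link wireless networked control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emulation-based results for non-linear wireless networked control systems (WNCSs) describe the loop by a matrix that bounds the growth of the network-induced error and by an $\mathcal L_p$ gain. From these data, Maass, Nešić, Postoyan, Varma and Lasaulce derived a transmission rate condition for $\mathcal L_p$ stability in expectation over multiple lossy links. We determine exactly when such data guarantee stability. For $1\le p<\infty$ and any state-independent, stationary and ergodic delivery process, we give a condition that is necessary and sufficient for all systems with the given data to be stable. For Poisson transmissions with i.i.d. scheduling and losses, the condition is a threshold on the rate. This threshold is computed by a linear matrix inequality when $p=2$. If the growth matrix is symmetric, an explicit formula gives it within a factor of two for every finite $p$. We show that the earlier condition can be conservative by an arbitrarily large factor, and that for other parameters it does not guarantee stability. For $p=2$, a symmetric growth matrix and a standard outage model, we also obtain a convex transmit power design for any number of nodes.

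## 1 Introduction

When a feedback loop is closed over wireless links, every transmission consumes energy and interferes with other links. One would therefore like to know the lowest transmission rate and power that preserve stability. For non-linear plants this question is usually studied by emulation [10]. A controller is designed without the network, and a few constants of the resulting loop are then turned into a requirement on the network.

Tabbara, Nešić and Teel [15] introduced the vector comparison method used here, and Tabbara and Nešić [14] carried it over to random protocols and channels. The closest work to ours is that of Maass, Nešić, Postoyan, Varma and Lasaulce [9], who allow a different success probability on each link. Their Theorem 1 bounds the required rate through the time needed for every node to deliver all of its packets in a single attempt. Other sufficient conditions for non-linear loops appear in [5] for renewal transmissions and in [12] for bounded transmission intervals with random dropouts. Exact mean-square conditions are known for a given linear system [1]. To our knowledge, the exact rate guaranteed by the hypotheses of [9, Theorem 1] has not been determined.

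Our criterion is a small-gain condition in a moment norm. The sufficiency of such conditions is well known for stochastic linear systems [4,6,17], but for Markov jump systems with linear perturbations they can be conservative [16]. Converse small-gain theorems exist in the deterministic setting [13]. The difficulty here is that the plant and controller are deterministic and finite-dimensional. They must respect their gain bound on every sample path, whereas the gain of the network is an average.

The contributions are as follows.

- For $1\le p<\infty$ and state-independent, stationary and ergodic deliveries, we characterise stability of the whole class of systems satisfying the growth and gain hypotheses of [9, Theorem 1], including the critical case. Beyond the critical case, a third-order globally Lipschitz loop that is exponentially stable without the network diverges almost surely (Theorem 1).
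- For Poisson transmissions with i.i.d. scheduling and losses, we obtain the exact rate threshold for $p=2$ from a linear matrix inequality (LMI). For symmetric growth matrices, as assumed in [9], we determine it within a factor of two for all finite $p$ (Theorem 2). We also give a sufficient rate for round robin when $p\ge2$ (Theorem 3).
- For $p=2$, uniform access and $N$ nodes with $\ell$ links of success probability $f$, the rate required in [9] is at least $\frac12f^{1-\ell}\sum_{k\le N}1/k$ times ours. We also identify cases in which the condition of [9] is insufficient (Lemma 1).
- For $p=2$, we show that the exact region of stabilising access rates is convex. For symmetric growth matrices and the outage model of [9], we give a convex power design for any number of nodes.

Necessity always refers to the class. A particular plant may be stable at a lower rate.

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm. For a vector $z$, $\overline z$ and $z_+$ are its entrywise absolute value and positive part. The symbols $\preceq$ and $\circ$ denote the entrywise order and product, $\mathbf 1=(1,\dots,1)$, and $\mathrm{sr}(\cdot)$ is the spectral radius. We put $\mathrm{sat}(s):=\min\{1,\max\{0,s\}\}$. For a random signal, $\|v\|_{p,T}:=(\mathbb E\int_0^T|v|^p\,dt)^{1/p}$. Signals with jumps are right-continuous.

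## 2 Setup description

### 2.1 Plant and controller

As in [9], the plant is $\dot x_{\rm p}=f_{\rm p}(x_{\rm p},\hat u,w)$, $y=g_{\rm p}(x_{\rm p})$, and the controller is $\dot x_{\rm c}=f_{\rm c}(x_{\rm c},\hat y,w)$, $u=g_{\rm c}(x_{\rm c})$, or a static law. The disturbance $w\in\mathcal L_p$ is deterministic. The signals $\hat y,\hat u$ are the versions of $y,u$ held at the receivers. Let $x:=(x_{\rm p},x_{\rm c})\in\mathbb R^{n_x}$, and let $e\in\mathbb R^n$ collect the components of $(\hat y-y,\hat u-u)$ that use the network.

### 2.2 Wireless network

Component $e_i$ is served by link $i$. At the transmission instant $t_k$, the links in a random set $S_k\subset\{1,\dots,n\}$ succeed and their errors are reset to zero. We call the transmission a *delivery* if $S_k\ne\emptyset$. A vector-valued link is a group of components that always succeed together.

**Standing Assumption 1.** The deliveries $(t_k,S_k)$ do not depend on the state. They form a stationary and ergodic marked point process on $\mathbb R$, with distinct instants and almost surely (a.s.) finitely many points in each bounded interval. □

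We write $\mathcal F_t$ for the $\sigma$-field generated by the deliveries in $(0,t]$. Predictability refers to this filtration.

## 3 Stochastic hybrid model for the WNCS

Let $Q_k$ be the diagonal matrix whose $i$-th diagonal entry is $0$ if $i\in S_k$ and $1$ otherwise. For $t\ge0$, the WNCS is
$$\begin{aligned}&\dot x=\mathbf f(x,e,w),\quad \dot e=\mathbf g(x,e,w)\quad\text{between transmissions},\\&x(t_k)=x(t_k^-),\quad e(t_k)=Q_ke(t_k^-).\end{aligned}\tag{1}$$
The maps $\mathbf f,\mathbf g$ are locally Lipschitz, and solutions are assumed to be unique and defined for all $t\ge0$.

**Definition 1.** Let $A\in\mathbb R^{n\times n}$ have non-negative entries and let $\gamma>0$. The class $\mathcal C_p(A,\gamma)$ consists of all systems (1), with any dimensions of $x$ and $w$, equipped with a continuous map $G$, a matrix $E$ and a constant $K$ such that
$$\overline{\mathbf g}(x,e,w)\preceq A\overline e+G(x)+E\overline w\tag{2}$$
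everywhere, and such that, for all inputs $(e,w)$ of the $x$-subsystem, all $x(0)$ and all $t\ge0$,
$$\|G(x)\|_{\mathcal L_p[0,t]}\le K|x(0)|+\gamma\|(e,w)\|_{\mathcal L_p[0,t]}.\tag{3}$$
□

These are hypotheses (ii) and (iii) of [9, Theorem 1], except that $A$ need not be symmetric. There, (3) is written in expectation. The two forms are equivalent, because the $x$-subsystem is deterministic and deterministic inputs are admissible.

Every pair $(\mathbf f,\mathbf g)$ can be realised with zero-order holds by adding $n$ states. Take the plant $\dot x=\mathbf f(x,u-y,w)$, $\dot y=-\mathbf g(x,u-y,w)$ with output $y$, and apply $u=\hat y$ directly. This does not affect (2) or (3).

## 4 Underlying scheduling protocols

The links are grouped into $N$ nodes, and link $i$ belongs to node $\nu(i)$. In both protocols below, the instants $t_k$ form a Poisson process of rate $\lambda$ and one node transmits at each instant. Each link $i$ of that node succeeds independently with probability $f_i>0$.

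### 4.1 Stochastic protocols

Node $\nu$ is selected with probability $\alpha_\nu>0$, independently at each instant. The case $\alpha_\nu=1/N$ is that of [9]. More generally, *stochastic scheduling* will mean that the sets $S_k$ are i.i.d. and independent of the Poisson instants, and that every link has a positive probability of delivery. With $S,Q$ distributed as $S_k,Q_k$, put
$$d_i:=\Pr\{i\in S\},\quad D:=\mathrm{diag}\{d_i\},\quad \Delta_{ij}:=\Pr\{i\in S\text{ or }j\in S\}.$$
In the node model, $d_i=\alpha_{\nu(i)}f_i$.

### 4.2 Deterministic protocols

Under round robin, the nodes transmit in cyclic order. If the first node is drawn uniformly, the index of the scheduled node is a stationary irreducible Markov chain, and Standing Assumption 1 holds.

## 5 Stability results

**Definition 2 ([9,14]).** A member of $\mathcal C_p(A,\gamma)$ is *$\mathcal L_p$ stable in expectation* if there are $K',\gamma'\ge0$ such that, for all initial states, all $w\in\mathcal L_p$ and all $t\ge0$,
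$$\mathbb E\|(G(x),e)\|_{\mathcal L_p[0,t]}\le K'|(x(0),e(0))|+\gamma'\|w\|_{\mathcal L_p[0,t]}.\tag{4}$$
We call the class *stable* if each of its members has this property. □

The constants in (4) may depend on the member. Our criterion involves the comparison system
$$\dot z=Az+v,\qquad z(t_k)=Q_kz(t_k^-).\tag{5}$$
Let $z^v$ be its solution with $z(0)=0$. The *network gain* is
$$\Gamma_p:=\sup\frac{\|z^v\|_{p,T}}{\|v\|_{p,T}},\tag{6}$$
where the supremum runs over $T>0$ and predictable $v$ with $0<\|v\|_{p,T}<\infty$. It may be infinite.

**Theorem 1.** *Let $1\le p<\infty$. The class $\mathcal C_p(A,\gamma)$ is stable if and only if $\gamma\Gamma_p<1$. More precisely, the following holds.*

*(i) If $\gamma\Gamma_p<1$, every member satisfies (4) and, with $K_0:=(1+\Gamma_p|A|)(n\Gamma_p)^{1/p}$,*
$$\|e\|_{p,t}\le\frac{K_0|e(0)|+\Gamma_pK|x(0)|+\Gamma_p(\gamma+|E|)\|w\|_{\mathcal L_p[0,t]}}{1-\gamma\Gamma_p}.\tag{7}$$

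*(ii) If $\gamma\Gamma_p>1$, there is a member with $n_x=3$ whose maps $\mathbf f,\mathbf g,G$ are globally Lipschitz and independent of $w$, and for which $\dot x=\mathbf f(x,0)$ is globally exponentially stable. It has arbitrarily small initial states from which, a.s.,*
$$\liminf_{t\to\infty}t^{-1}\ln|x(t)|>0\quad\text{and}\quad\|e\|_{\mathcal L_p[0,\infty)}=\infty .$$

*(iii) If $\gamma\Gamma_p=1$, some member with $n_x=5$ is not $\mathcal L_p$ stable in expectation.*

**PROOF:** See Appendix A. ■

Estimate (7) controls the $p$-th moment of $\|e\|_{\mathcal L_p[0,t]}$, whereas (4) controls only its mean. Item (ii) shows that the threshold would not improve if one asked only for almost sure convergence.

### 5.1 Stability under stochastic scheduling

Define
$$\Lambda_p:=\max_{|\theta|=1}\frac{p\,(\theta^\top A\theta+\gamma)}{1-\mathbb E|Q\theta|^p}.\tag{8}$$
Since $1-\mathbb E|Q\theta|^2=\theta^\top D\theta$, we have $\Lambda_2=2\,\mathrm{sr}(D^{-1}(A+\gamma I))$ when $A$ is symmetric.

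**Theorem 2.** *Consider stochastic scheduling and $1\le p<\infty$. There is $\lambda_p^*\in(0,\infty)$ such that $\mathcal C_p(A,\gamma)$ is stable if and only if $\lambda>\lambda_p^*$. Moreover, the following holds.*

*(i) $\lambda>\lambda_2^*$ if and only if there is a symmetric positive definite $P$ such that*
$$\begin{bmatrix}A^\top P+PA-\lambda\,\Delta\circ P+\gamma^2I&P\\P&-I\end{bmatrix}<0.\tag{9}$$
*Equivalently, there are $\tilde\gamma>\gamma$ and a symmetric $P$ with non-negative entries such that, entrywise,*
$$A^\top P+PA+P^2+\tilde\gamma^2I\preceq\lambda\,\Delta\circ P.\tag{10}$$

*(ii) $\lambda_p^*\le\Lambda_p$. If $A$ is symmetric, then*
$$\tfrac12\Lambda_p\le\tfrac12\Lambda_{2p}\le\lambda_p^*\le\Lambda_p,\qquad\lim_{p\to\infty}\lambda_p^*/\Lambda_p=1.\tag{11}$$

*(iii) We have*
$$p\max_i\frac{A_{ii}+\gamma}{d_i}\le\lambda_p^*\le\max\{p,2\}\frac{|A|+\gamma}{\min_id_i}.\tag{12}$$
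*The first inequality is an equality if $p\ge2$ and $A$ is diagonal.*

**PROOF:** See Appendix B. ■

For $p\ge2$ and $A=aI$, the two bounds in (12) coincide. For these $p$, the upper bound is therefore the best possible among bounds that use $A$ only through $|A|$.

We now compare with [9, Theorem 1]. Put $q_\nu:=\frac{N-\nu+1}{N}\prod_{\nu(i)=\nu}f_i$, $\bar T:=\sum_\nu1/q_\nu$ and $\rho:=\prod_\nu\frac{q_\nu}{q_\nu-|A|/\lambda}-1$. The condition given there, for uniform access and every $p$, is
$$\lambda>\frac{|A|}{\min_\nu q_\nu},\qquad\rho<1,\qquad\frac{\gamma\bar T(1+\rho)}{(\lambda-|A|)(1-\rho)}<1.\tag{13}$$
The requirement $\rho<1$ is imposed in its proof. That theorem is worded as the existence of a stabilising rate satisfying (13), and it is applied in [9] as a sufficient condition on the rate.

**Lemma 1.** *Suppose that access is uniform and each node has $\ell$ links with success probability $f$. Let $H_N:=\sum_{k\le N}1/k$.*

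*(i) Condition (13) implies $\lambda>NH_Nf^{-\ell}(|A|+\gamma)$, whereas $\lambda_p^*\le\max\{p,2\}Nf^{-1}(|A|+\gamma)$ for finite $p$.*

*(ii) If $A=0$ and $H_Nf^{1-\ell}<p<\infty$, some rates satisfy (13) although the class is not stable.*

*(iii) The class $\mathcal C_\infty(A,\gamma)$ is not stable at any rate.*

**PROOF:** Here $\bar T=NH_Nf^{-\ell}$ and $d_i=f/N$.

(i) The $\nu$-th factor in $1+\rho$ is at least $1+|A|/(\lambda q_\nu)$, so $\rho\ge\bar T|A|/\lambda$. Then (13) gives $\gamma\bar T<\lambda(1-\rho)\le\lambda-\bar T|A|$. The second claim is (12).

(ii) For $A=0$, (13) reads $\lambda>\gamma\bar T$, while $\lambda_p^*\ge pN\gamma/f>\gamma\bar T$.

(iii) Take $\dot x=-x$, $\dot e=w\mathbf 1$, $G=0$, $w\equiv1$ and $e(0)=0$. Then $\|e\|_{\mathcal L_\infty[0,t]}$ is at least the longest transmission-free interval in $[0,t]$, which tends to infinity a.s. ■

For fixed finite $p$, Theorem 2 thus removes a factor logarithmic in the number of nodes and a factor exponential in the number of links per node. Where (13) admits a rate at or below $\lambda_p^*$, that rate does not guarantee stability under the stated hypotheses.

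### 5.2 Stability under deterministic scheduling

Theorem 1 applies to round robin as well. The following explicit condition uses $\tau_i(s)$, the time from $s$ to the next delivery on link $i$.

**Theorem 3.** *Let $2\le p<\infty$, and suppose that $\mathbb E\{\tau_i(s)\mid\mathcal F_s\}\le\bar\tau$ a.s. for all $i$ and $s\ge0$. If $p\bar\tau(|A|+\gamma)<1$, then $\mathcal C_p(A,\gamma)$ is stable. Under round robin, this holds whenever $\lambda>pN(|A|+\gamma)/\min_if_i$.*

**PROOF:** See Appendix C. ■

Fixing the first node of round robin amounts to conditioning on an event of probability $1/N$. Upper bounds on expectations are then multiplied by at most $N$, so stability persists.

## 6 Power control policies

In this section $p=2$ and we use the node model of Section 4.1.

### 6.1 Access rates that ensure stability

**Corollary 1.** *For fixed $f_i$, the set of positive vectors $(\lambda\alpha_1,\dots,\lambda\alpha_N)$ for which $\mathcal C_2(A,\gamma)$ is stable is convex.*

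**PROOF:** The matrix $\lambda\Delta$ is linear in this vector. Let $M^0,M^1$ be two of its values for which (10) holds, with matrices $P^0,P^1$ and a common $\tilde\gamma$. For $s\in(0,1)$, put $P_{ij}:=(P^0_{ij})^{1-s}(P^1_{ij})^s$. Each entry on the left of (10) is a polynomial with non-negative coefficients in the entries of $P$. By Hölder's inequality, entry $(i,j)$ is at most
$$(M^0_{ij}P^0_{ij})^{1-s}(M^1_{ij}P^1_{ij})^s\le\big((1-s)M^0_{ij}+sM^1_{ij}\big)P_{ij}.\qquad■$$

### 6.2 Power control as an optimisation problem

Let $\mathsf p_i$ be the transmit power on link $i$. We use the outage model of [9],
$$f_i=\exp(-a/\mathrm{SINR}_i),\qquad\mathrm{SINR}_i=\frac{g_{ii}\mathsf p_i}{\sigma_i^2+\sum_{j\ne i,\ \nu(j)=\nu(i)}g_{ji}\mathsf p_j},$$
where $a$, the channel gains $g_{ji}$ and the noise variances $\sigma_i^2$ are positive.

**Problem 1.** Given $\lambda$ and the $\alpha_\nu$, minimise $\sum_i\mathsf p_i$ subject to $0<\mathsf p_i\le\mathsf p_{\max}$ and $2\,\mathrm{sr}(D^{-1}(A+\gamma I))<\lambda$. □

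**Proposition 1.** *Let $A$ be symmetric. Problem 1 is convex in the variables $\ln\mathsf p_i$, and each feasible point makes $\mathcal C_2(A,\gamma)$ stable. Conversely, every power vector within the power limits that makes the class stable at rate $\lambda/2$ is feasible. If $A$ is diagonal, $\lambda/2$ may be replaced by $\lambda$.*

**PROOF:** As usual in geometric programming [3], the cost and $1/\mathrm{SINR}_i$ are convex in these variables. Hence $1/d_i$ is log-convex. Kingman's theorem [8] states that if each entry of a non-negative matrix is log-convex or identically zero, so is its spectral radius. This proves convexity. The other claims follow from Theorem 2(ii) and (iii). ■

## 7 Numerical examples

Throughout, $p=2$ and access is uniform.

**Two coupled links.** Take two single-link nodes with success probability $f$, $\gamma=1$ and $A=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Put $\mu:=\lambda f/2$. By the geometric averaging in Corollary 1, we may take $P=\begin{bmatrix}b&c\\c&b\end{bmatrix}$ in (10). The condition becomes
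$$b^2+(1+c)^2<\mu b,\qquad b(1+c)\le\mu c.$$
This is feasible if and only if $\mu^2<\max_{0<b<\mu}b(\mu-b)^3=27\mu^4/256$. Hence $\lambda_2^*=32/(\sqrt{27}f)\approx6.16/f$. Condition (13) fails for all $\lambda\le8/f$.

**A larger network.** For $N=10$, $\ell=4$, $f=0.7$ and $|A|=\gamma=1$, condition (13) requires $\lambda>243$. By (12), $\lambda=58$ suffices.

**Batch reactor.** The example in [9] has $\gamma^2=472.68$ and $\min_id_i=0.15$, so (12) gives $\lambda_2^*>289$. The rate $187.29$ reported there cannot be certified from (2) and (3) with these constants. This does not imply that the reactor itself is unstable at that rate.

## 8 Conclusions

For finite $p$ and stationary ergodic deliveries, the network gain determines exactly when the growth bound (2) and the gain bound (3) guarantee stability in expectation. Under stochastic scheduling, the resulting rate is given by an LMI for $p=2$, and within a factor of two by (8) for symmetric $A$. State-dependent protocols, such as try-once-discard, are not covered.

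## Appendix A. Proof of Theorem 1

The transition matrices of (5) are products of the non-negative matrices $\exp(As)$ and $Q_k$. Hence
$$\overline{z^v}\preceq z^{\overline v},\qquad|z(t)|\le\exp(|A|t)\Big(|z(0)|+\int_0^t|v|\Big).\tag{A.1}$$
An adapted piecewise continuous input agrees with its left limit at almost every time, so it may be used in (6). We need two preliminary results.

**Lemma 2.** *Let $y$ be absolutely continuous between transmissions, with $y(t_k)=Q_ky(t_k^-)$ and $y(0)\preceq0$. Let $\psi\ge0$ be locally integrable. Suppose that, for almost all $t$, $\dot y_i\le(Ay)_i+\psi$ whenever $y_i>0$. Then $|y_+(t)|\le\sqrt n\exp(|A|t)\int_0^t\psi$.*

**PROOF:** Since $Ay\preceq Ay_+$, we have $\frac12\frac d{dt}|y_+|^2\le|A||y_+|^2+\sqrt n\,\psi|y_+|$ almost everywhere. Jumps do not increase $|y_+|$. Apply Gronwall's inequality. ■

**Lemma 3.** *If $\Gamma_p<\infty$, solutions of (5) with deterministic $z(0)$ and predictable $v$ satisfy $\|z\|_{p,T}\le K_0|z(0)|+\Gamma_p\|v\|_{p,T}$.*

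**PROOF:** Write $\tau_i:=\tau_i(0)$. First let $v$ be the $i$-th unit vector. Then $z^v\succeq0$, and $\dot z^v_i\ge1$ between deliveries. By stationarity,
$$\mathbb Ez_i^v(t)\ge\int_0^t\Pr\{\text{no delivery on link }i\text{ in }(t-s,t]\}\,ds=\mathbb E\min\{\tau_i,t\}.$$
Jensen's inequality and (6) give $T^{-1}\int_0^T\mathbb Ez_i^v\,dt\le\Gamma_p$. Letting $T\to\infty$ yields $\mathbb E\tau_i\le\Gamma_p$.

For general $z(0)$ and $v$, put $y_i(t):=z_i(0)1_{\{t<\tau_i\}}$. Then
$$\|y\|_{p,T}^p\le|z(0)|^p\,\mathbb E\max_i\tau_i\le n\Gamma_p|z(0)|^p.$$
Moreover, $z-y=z^{v+Ay}$. The claim follows from (6). ■

### A.1 Proof of item (i)

Let $z$ solve (5) with $z(0)=\overline e(0)$ and the predictable input $v=G(x)+E\overline w$. By (2) and Lemma 2 with $y=\overline e-z$, we have $\overline e\preceq z$.

On a fixed interval $[0,T]$, (A.1) and (3) give $|e(t)|^p\le C+C\int_0^t|e|^p$ with a deterministic constant $C$. Hence $\|e\|_{p,T}<\infty$ by Gronwall's inequality. Lemma 3, (3) and Minkowski's inequality now give
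$$\begin{aligned}\|e\|_{p,T}&\le K_0|e(0)|+\Gamma_p\big(\|G(x)\|_{p,T}+|E|\|w\|_{\mathcal L_p[0,T]}\big),\\\|G(x)\|_{p,T}&\le K|x(0)|+\gamma\|e\|_{p,T}+\gamma\|w\|_{\mathcal L_p[0,T]}.\end{aligned}$$
These imply (7). They also imply (4), since $\mathbb E\|\cdot\|_{\mathcal L_p[0,T]}\le\|\cdot\|_{p,T}$. ■

### A.2 Proof of item (ii)

Inequality (3) allows the $x$-subsystem to store $\gamma^p|e|^p$ and spend $|G(x)|^p$. When $\gamma\Gamma_p>1$, some way of spending is profitable on average. We implement it by a differential equation and stake a small fixed fraction of the current storage. The last idea is that of proportional betting, due to Kelly [7] and developed by Breiman [2].

**Step 1: a profitable input with finitely many values.** There are $T>0$ and a predictable $v$ with $\|v\|_{p,T}<\infty$ and
$$J(v):=\mathbb E\int_0^T\big(\gamma^p|z^v|^p-|v|^p\big)dt>0.$$
For an ergodic measure-preserving flow on a standard probability space, the time-$T$ map is ergodic for all but countably many $T$ [11]. Increasing $T$ and extending $v$ by zero, we may therefore assume that the shift of the delivery process by $T$ is ergodic.

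By (A.1), $J$ is continuous for $\|\cdot\|_{p,T}$ and $J(\overline v)\ge J(v)$. After truncation, we may assume that $v$ takes values in $[0,U]^n$ for some $U>0$.

Let $m$ be a power of two, $h:=T/m$, and $I_j:=(jh,(j+1)h]$ for $0\le j<m$. Encode the links served in the cell $I_j$ by
$$\beta_j:=\sum_{i=1}^n2^{i-1}1_{\{\text{link }i\text{ has a delivery in }I_j\}}\in\{0,\dots,2^n-1\}.$$
Let $\mathcal P_m$ be the finite $\sigma$-field on $(0,T]\times\Omega$ generated by the sets $I_j\times F$ with $F\in\sigma(\beta_0,\dots,\beta_{j-1})$.

These $\sigma$-fields increase with $m$ and together generate the predictable $\sigma$-field. Indeed, the latter is generated by the sets $(s,T]\times F$ with $s/T$ dyadic and $F\in\mathcal F_s$. The codes of all dyadic cells in $(0,s]$ generate $\mathcal F_s$, because the number of deliveries on a link in a dyadic interval is the limit of the number of occupied cells.

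By martingale convergence, the conditional expectations of $v$ given $\mathcal P_m$, under the normalised product measure, converge to $v$ in $\|\cdot\|_{p,T}$. Thus there is $J_0>0$ such that, for all large $m$, some input of the form
$$v(t)=v_j(\beta_0,\dots,\beta_{j-1})\in[0,U]^n,\qquad t\in I_j,\tag{A.2}$$
has $J(v)\ge J_0$. From now on, $v$ denotes this input. Put $M:=1+\sqrt n\,UT\exp(|A|T)$, so that $|z^v|\le M$ on $[0,T]$. The letter $C$ will denote constants that depend only on $n,p,A,\gamma,T,U$.

**Step 2: generating the input with one memory state.** Let $0<\delta<1$ and $0<\eta<\min\{h/4,1/2\}$. Put $B:=2^{n+1}$ and $I_j':=[jh+2\eta,(j+1)h-\eta]$. Choose non-negative, $T$-periodic Lipschitz functions $\omega$ and $\chi$ such that:

- $\omega=B^{-j}$ on $I_j'$;
- on $[0,T]$, $\chi$ is supported in $[\eta,2\eta]$, and $(B+1)\exp(-\int_0^T\chi)\le B^{-m}$.

For fixed $j$, the intervals
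$$\sum_{l<j}\beta_lB^{-l}+[0,2^nB^{-j}]\tag{A.3}$$
associated with different words $(\beta_0,\dots,\beta_{j-1})$ are disjoint, since their left endpoints are distinct multiples of $2^{n+1}B^{-j}$. They all lie in $[0,B]$. We can therefore choose a Lipschitz function $\kappa(t,\xi)\in[0,U]^n$, $T$-periodic in $t$, that equals $v_j(\beta_0,\dots,\beta_{j-1})$ whenever $t\in I_j'$ and $\xi$ lies in (A.3).

Define $\varpi(s):=\frac2\eta\mathrm{sat}(1-\frac s{\delta\eta})$ and consider
$$\begin{aligned}\dot\xi&=\Psi_0:=-\chi(t)\xi+\mathrm{sat}(B+1-\xi)\,\omega(t)\sum_i2^{i-1}\varpi(\zeta_i),\\\dot\zeta_i&=\Psi_i:=\mathrm{sat}(M+1-\zeta_i)\Big[\delta+\mathrm{sat}\Big(\frac{\zeta_i}{\delta\eta}-1\Big)\big(A\zeta+\kappa(t,\xi)\big)_i\Big],\end{aligned}\tag{A.4}$$
with $\xi$ continuous and $\zeta(t_k)=Q_k\zeta(t_k^-)$. The box $\mathcal K:=[0,B+1]\times[0,M+1]^n$ is invariant.

Let $\Omega_0$ be the event that each cell $I_j$ contains at most one delivery, and that any such delivery lies in $(jh+2\eta,(j+1)h-2\eta)$. We claim that on $\Omega_0$, for every initial state in $\mathcal K$,
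$$\kappa(t,\xi(t))=v(t)\quad\text{for all }t\in\textstyle\bigcup_jI_j'.\tag{A.5}$$

To see this, note that $\zeta_i$ is non-decreasing between deliveries. Its speed is at least $\delta$ while $\zeta_i\le M$, and exactly $\delta$ while $\zeta_i\le\delta\eta$. Hence, on $[\eta,T]$, the signal $\varpi(\zeta_i)$ vanishes except during the time $\eta$ following a delivery on link $i$. Each such pulse has integral one and is contained in the corresponding $I_j'$.

There are no pulses in $[\eta,2\eta]$, so $\xi(2\eta)\in[0,B^{-m}]$. Afterwards, cell $l$ adds exactly $\beta_lB^{-l}$ to $\xi$. The resulting values stay at most $B$, so the saturation in $\Psi_0$ is inactive. For $t\in I_j'$, it follows that $\xi(t)$ lies in (A.3). This proves (A.5).

**Step 3: a positive average profit.** Define
$$R(t,\xi,\zeta):=\gamma^p|\zeta|^p-|\kappa(t,\xi)+2\delta\mathbf 1|^p-\delta,$$
so that $|R|\le C$ on $\mathcal K$. On $\Omega_0$, let $\mathcal B\subset[0,T]$ consist of the times outside $\bigcup_jI_j'$ and the times within $2\eta$ after a delivery. Its measure is at most $5m\eta$.

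Put $y:=z^v-\zeta$ and suppose $y_i>0$, so that $\zeta_i<M$.

- For $t\notin\mathcal B$, we have $\zeta_i\ge2\delta\eta$ and (A.5) holds. Hence $\dot y_i=(Ay)_i-\delta$.
- For $t\in\mathcal B$, the inequality $\dot\zeta_i\ge0$ gives $\dot y_i\le(Ay)_i+(A\zeta+v)_i\le(Ay)_i+C$.

Lemma 2 yields $|y_+|\le Cm\eta$. Since $0\preceq z^v\preceq\zeta+y_+$, we obtain $|\zeta|\ge|z^v|-Cm\eta$. Using (A.5) again, and boundedness outside $\Omega_0$, we find that for every initial state in $\mathcal K$,
$$\int_0^TR\,dt\ge Y:=\int_0^T\big(\gamma^p|z^v|^p-|v|^p\big)dt-C\big(\delta+m\eta+1_{\Omega_0^c}\big).\tag{A.6}$$
The variable $Y$ is bounded and depends only on the deliveries in $(0,T]$.

As $m\to\infty$, the probability that some cell contains two deliveries tends to zero. For fixed $m$, the probability of a delivery within $2\eta$ of a grid point tends to zero with $\eta$, because a stationary point process a.s. has no point at a given time. We choose $m$ large, and then $\eta$ and $\delta$ small, so that $\mathbb EY\ge J_0/2$.

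By periodicity and invariance of $\mathcal K$, (A.6) holds on each interval $[kT,(k+1)T]$ with $Y$ evaluated at the shifted delivery process. Birkhoff's ergodic theorem gives
$$\liminf_{t\to\infty}\frac1t\int_0^tR\,ds\ge\frac{J_0}{2T}>0\quad\text{a.s.}\tag{A.7}$$

**Step 4: the destabilising system.** Write $x\in\mathbb R^3$ as
$$x=\big(r\cos(2\pi\phi/T),\ r\sin(2\pi\phi/T),\ X\big).$$
For $r>0$, let $(\xi,\zeta)$ be the projection of $(X,e)/r$ onto $\mathcal K$. Evaluate $R$, $\Psi_0$ and $\Psi:=(\Psi_1,\dots,\Psi_n)$ at $(\phi,\xi,\zeta)$. Choose $\varepsilon>0$ with $\varepsilon(M+1)\sup|R|\le\delta$, and set
$$\begin{aligned}&\dot r=\varepsilon rR,\qquad\dot\phi=1,\qquad\dot X=r(\Psi_0+\varepsilon R\xi+\xi)-X,\\&\dot e=r(\Psi+\varepsilon R\zeta),\qquad G(x)=r\big(\kappa(\phi,\xi)+2\delta\mathbf 1\big).\end{aligned}\tag{A.8}$$
Here $\xi$ depends only on $x$, because $\mathcal K$ is a box. At $r=0$, put $\dot x=(0,0,-X)$, $\dot e=0$ and $G=0$.

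In Cartesian coordinates, every term other than $-X$ is $r$ times a bounded Lipschitz function of $(\phi,\xi,\zeta)$. Such a term is continuous, and locally Lipschitz where $r>0$. Its derivatives in $(X,e)$ and its angular derivative $r^{-1}\partial_\phi$ are bounded. Its derivative in $r$ is also bounded, since only unsaturated coordinates of $(X,e)/r$ contribute through the projection, and these are bounded. Hence $\mathbf f,\mathbf g,G$ are globally Lipschitz.

We have $0\preceq r\zeta\preceq\overline e$, $0\preceq\Psi\preceq\delta\mathbf 1+A\zeta+\kappa$ and $|\varepsilon R\zeta_i|\le\delta$. These give (2) with $E=0$. Along any solution of the $x$-subsystem, $V(x):=r^p/(p\varepsilon)$ satisfies
$$\dot V=r^pR\le\gamma^p|e|^p-|G(x)|^p,\tag{A.9}$$
which gives (3).

If $e=0$, then $\zeta=0$ and $\dot r\le-\varepsilon\delta r$, while $\dot X=-X+O(r)$. Thus $\dot x=\mathbf f(x,0)$ is globally exponentially stable.

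Finally, start from $x(0)=(r_0,0,0)$ and $e(0)=0$, with any $r_0>0$. Let $(\xi,\zeta)$ solve (A.4) from zero. Substitution shows that the unique solution of (A.8) is
$$\phi=t,\qquad r=r_0\exp\Big(\varepsilon\int_0^tR\,ds\Big),\qquad(X,e)=r\,(\xi,\zeta).$$
By (A.7), $r$ grows exponentially a.s. By (A.9), $\gamma^p\int_0^t|e|^p\ge V(x(t))-V(x(0))\to\infty$. ■

### A.3 Proof of item (iii)

For each integer $j\ge1$, put $s:=1/j$ and $\gamma_j:=\gamma(1+s^2)^{1/p}$. Since $\gamma_j\Gamma_p>1$, Section A.2 provides $\mathbf f_j,\mathbf g_j,G_j,V_j$ for the gain $\gamma_j$. After multiplying the state by a constant, we may assume that $V_j(x)\le|x|^p$.

Add two scalar states $b$ and $\iota$, with $\dot\iota=0$. Where $|\iota-j|\le1/2$, put $\sigma:=\mathrm{sat}(b-1)(1-2|\iota-j|)$ and
$$\dot x=\sigma\mathbf f_j,\quad\dot e=\sigma\mathbf g_j,\quad G=\sigma G_j,\quad\dot b=\sigma\gamma^p\big(s|w|^p-2s^2|e|^p\big),$$
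with scalar $w$. Where $\iota<1/2$, let all these maps vanish. The resulting system is locally Lipschitz, has unique complete solutions and satisfies (2).

The Cauchy–Schwarz inequality gives
$$(1-s^2)|e|^p+s|w|^p\le\big(|e|^{2p}+|w|^{2p}\big)^{1/2}\le|(e,w)|^p.$$
Since $\dot b=0$ when $b\le1$, and $\sigma^p\le\sigma\le1$, it follows from (A.9) that
$$\frac d{dt}\big(V_j(x)+(b-1)_+\big)\le\sigma\big(\gamma^p|(e,w)|^p-|G_j|^p\big)\le\gamma^p|(e,w)|^p-|G|^p.$$
As $(b-1)_+\le|b|^p$, (3) holds with $K=2^{1/p}$, independently of $j$. This single system therefore belongs to $\mathcal C_p(A,\gamma)$.

Fix $j$. Take $\iota=j$, $b(0)=3$, and an initial state $(x(0),e(0))$ of the divergent solution of system $j$. Apply $w=W$ on $[0,1]$ and $w=0$ afterwards. As long as $b\ge2$, we have $\sigma=1$ and $(x,e)$ follows the divergent solution.

That solution has a deterministic bound on $[0,1]$. For large $W$, we therefore have $b\ge3$ on $[0,1]$. The inequality $b\ge3$ then persists until $\int_0^t|e|^p$ reaches $W^p/(2s)$, which happens a.s. Hence
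$$\|e\|_{\mathcal L_p[0,\infty)}\ge(j/2)^{1/p}W\quad\text{a.s.}$$
If (4) held, letting $t\to\infty$ and then $W\to\infty$ would give $\gamma'\ge(j/2)^{1/p}$ for every $j$, which is impossible. ■

## Appendix B. Proof of Theorem 2

By (A.1) and truncation, it suffices to use bounded non-negative inputs in (6). For bounded predictable $v$, the solution of (5) is bounded on $[0,T]$. For locally Lipschitz $V$, the compensation formula for Poisson processes gives
$$\mathbb EV(T,z(T))-V(0,z(0))=\mathbb E\int_0^T\Big[\dot V+\lambda\big(\mathbb E_QV(t,Qz)-V(t,z)\big)\Big]dt.\tag{B.1}$$
Here $\dot V$ is the derivative along the flow, and $\mathbb E_Q$ averages over $Q$ only.

**Existence of the threshold.** To increase $\lambda$, superpose an independent marked Poisson process. Conditionally on the added process, a predictable input is predictable for the original one. For $v\succeq0$, the added resets can only decrease $z^v$. Hence $\Gamma_p(\lambda)$ is non-increasing in $\lambda$.

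Let $\Gamma:=\Gamma_p(\lambda)<\infty$ and $0<c<1$. If $z$ solves (5) at rate $c\lambda$, then $\tilde z(t):=z(t/c)$ solves (5) at rate $\lambda$ with input $(1/c-1)A\tilde z(t)+v(t/c)/c$. For $c$ close to one, this gives
$$\Gamma_p(c\lambda)\le\frac{\Gamma}{c-(1-c)|A|\Gamma}.$$
The set $\{\lambda>0:\gamma\Gamma_p(\lambda)<1\}$ is thus of the form $(\lambda_p^*,\infty)$, and Theorem 1 identifies it with the set of stabilising rates. The bounds below show that $0<\lambda_p^*<\infty$.

**Item (i).** Note that $\mathbb E\{QPQ\}=P-\Delta\circ P$, and put
$$\mathcal R(P):=A^\top P+PA-\lambda\Delta\circ P+\tilde\gamma^2I+P^2.$$
For $V=z^\top Pz$, the integrand in (B.1) equals
$$z^\top\mathcal R(P)z-\tilde\gamma^2|z|^2+|v|^2-|v-Pz|^2.\tag{B.2}$$
Suppose that (9) or (10) holds, and take a Schur complement in the first case. For some $\tilde\gamma>\gamma$, we then have $V\ge0$ and $z^\top\mathcal R(P)z\le0$ for all $z\succeq0$. Hence $\tilde\gamma\|z^v\|_{2,T}\le\|v\|_{2,T}$ for $v\succeq0$, and $\gamma\Gamma_2<1$.

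The converse follows the usual Riccati proof of a bounded real lemma, cf. [6]. Choose $\tilde\gamma>\gamma$ with $\tilde\gamma\Gamma_2<1$, and solve $\dot P=\mathcal R(P)$ with $P(0)=0$. For $T$ in the interval of existence, (B.1) and (B.2) applied to $z^\top P(T-t)z$ give
$$z(0)^\top P(T)z(0)=\max_v\big(\tilde\gamma^2\|z\|_{2,T}^2-\|v\|_{2,T}^2\big).$$
The maximum is over bounded predictable inputs and is attained by $v(t)=P(T-t)z(t^-)$.

The right-hand side is non-decreasing in $T$, since inputs can be extended by zero. By Lemma 3, it is at most
$$\sup_{s\ge0}\big[\tilde\gamma^2(K_0|z(0)|+\Gamma_2s)^2-s^2\big]<\infty.$$
Thus $P(t)$ exists for all $t$ and converges to a matrix $P$ with $\mathcal R(P)=0$. This limit is positive definite, since $P(t)=\tilde\gamma^2tI+o(t)$ near zero. It therefore satisfies (9).

Each $\dot P_{ij}+\lambda\Delta_{ij}P_{ij}$ is a polynomial with non-negative coefficients in the entries of $P$. Hence these entries stay non-negative, and the limit also satisfies (10).

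**Item (ii), upper bound.** Let $\lambda>\Lambda_p$. By compactness, there is $\tilde\gamma>\gamma$ such that
$$p\,\theta^\top A\theta-\lambda(1-\mathbb E|Q\theta|^p)\le-p\tilde\gamma\quad\text{for all }|\theta|=1.$$
Formula (B.1) with $V=|z|^p$ and $z=z^v$ gives $\tilde\gamma\,\mathbb E\int_0^T|z|^p\le\mathbb E\int_0^T|z|^{p-1}|v|$. Hölder's inequality yields $\tilde\gamma\Gamma_p\le1$, so $\lambda>\lambda_p^*$.

**Item (ii), lower bound.** Let $A$ be symmetric, $\lambda>\lambda_p^*$ and $|\theta|=1$. Solve (5) with $v=\gamma z$ and $z(0)=\theta$. Lemma 3 and $\gamma\Gamma_p<1$ give
$$\int_0^\infty\mathbb E|z(t)|^pdt<\infty.\tag{B.3}$$
Put $L(t):=\prod_{0<t_k\le t}|Q_k\theta|^{2(p-1)}$, with $0^0=1$, and $c:=1-\mathbb E|Q\theta|^{2p}$. The compensation formula gives $\mathbb E\{L(t)z(t)\}=\exp(tZ)\theta$, where
$$Z:=A+\gamma I+\lambda\big(\mathbb E\{|Q\theta|^{2(p-1)}Q\}-I\big)$$
is symmetric. Since $\theta^\top Q\theta=|Q\theta|^2$, we have $\theta^\top Z\theta=\theta^\top A\theta+\gamma-\lambda c$. The spectral theorem and Jensen's inequality imply
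$$\mathbb E\{L(t)|z(t)|\}\ge\theta^\top\exp(tZ)\theta\ge\exp\big(t(\theta^\top A\theta+\gamma-\lambda c)\big).$$
For $p>1$, we also have $\mathbb EL(t)^{p/(p-1)}=\exp(-\lambda ct)$. Hölder's inequality then gives
$$\mathbb E|z(t)|^p\ge\exp\big(t\,[\,p(\theta^\top A\theta+\gamma)-\lambda c\,]\big).$$
The same bound holds for $p=1$, where $L=1$. By (B.3), $\lambda c>p(\theta^\top A\theta+\gamma)$. Maximising over $\theta$ shows that $\lambda_p^*\ge\Lambda_{2p}/2$.

In (8), we may restrict to $\theta\succeq0$, where the numerator is positive. For $s\in[0,1]$, the quantity $(1-s^p)/p=\int_s^1u^{p-1}du$ is non-increasing in $p$, and $1-s^p$ is non-decreasing. Hence $\Lambda_p$ is non-decreasing and $\Lambda_p/p$ is non-increasing. The first fact gives $\Lambda_p\le\Lambda_{2p}$. Since $\Lambda_p/p\ge\gamma$, the second gives $\Lambda_{2p}/(2\Lambda_p)\to1$. This proves (11).

**Item (iii).** The two monotonicity properties give
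$$\lambda_p^*\le\Lambda_p\le\max\{1,p/2\}\Lambda_2=\max\{p,2\}\max_{|\theta|=1}\frac{\theta^\top A\theta+\gamma}{\theta^\top D\theta}.\tag{B.4}$$
This implies the upper bound in (12).

Replacing $A$ by its diagonal part cannot increase $\Gamma_p$, because it decreases the transition matrices of (5) entrywise. Applying (11) to this diagonal matrix, with $\theta$ a coordinate vector, gives the lower bound in (12). For diagonal $A$ and $p\ge2$, that bound coincides with (B.4). ■

## Appendix C. Proof of Theorem 3

Let $z=z^v$ with $v$ bounded, and fix $t$. For $0\le s\le t$, put $y_i(s):=z_i(s)1_{\{\tau_i(s)>t-s\}}$. This function vanishes up to the last delivery on link $i$ in $(0,t]$, if there is one, and equals $z_i$ afterwards. Hence $y$ is absolutely continuous, with $y(0)=0$ and $y(t)=z(t)$. Since $p\ge2$ and $|y|\le|z|$,
$$|z(t)|^p\le p\int_0^t|z|^{p-2}\sum_i|z_i|\,|(Az+v)_i|\,1_{\{\tau_i(s)>t-s\}}\,ds.$$
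Integrate over $t\in[0,T]$, take expectations and condition on $\mathcal F_s$. The Cauchy–Schwarz and Hölder inequalities give
$$\|z\|_{p,T}^p\le p\bar\tau\,\|z\|_{p,T}^{p-1}\big(|A|\|z\|_{p,T}+\|v\|_{p,T}\big).$$
Thus $\Gamma_p\le p\bar\tau/(1-p\bar\tau|A|)<1/\gamma$, and Theorem 1 applies.

Under round robin, link $i$ makes one attempt in every $N$ transmissions. Given the entire past, the expected number of transmissions until it succeeds is at most $N/f_i$. The waiting times are exponential with mean $1/\lambda$ and independent of the losses. We may therefore take $\bar\tau=N/(\lambda\min_if_i)$. ■
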